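\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bH}{\mathbb H}
\newcommand{\bK}{\mathbb K}
\newcommand{\bF}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cl}{\mathcal{C}l}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}

\begin{document}

\title{The largest spaces of symmetric matrices with multiple eigenvalues}
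\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear spaces of real symmetric matrices of size $N=na$ in which every characteristic polynomial is an $a$-th power, as happens for symmetric matrices on Clifford algebras. Let $\beta=\gcd(a,4)$. For $n\geq 20a$, we prove that the maximal dimension of such a space is $n+\beta n(n-1)/2$, and that any space whose dimension is within $\beta(n-20a)$ of the maximum consists of $a/\beta$ identical copies of real, complex or quaternionic Hermitian matrices. For all $n$ and $a$, this structure is present, up to congruence, on a subspace of codimension at most $4N$.
\end{abstract}

\section{Introduction}

Multiple eigenvalues in a matrix ensemble usually come from a symmetry. When written as real matrices, complex Hermitian matrices have double eigenvalues and quaternionic ones have quadruple eigenvalues, the latter fact being Kramers' degeneracy. Dyson \cite{dyson} showed that ensembles defined by a symmetry group are built from these two families and the real symmetric one.

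Bakry and Zani \cite{BZ} considered Brownian motions on symmetric matrices with entries in a Clifford algebra. Their characteristic polynomials have the form $Q^a$, with $a$ arbitrarily large, and yet the factor $\prod_{i<j}|\lambda_i-\lambda_j|^b$ in the law of the $n$ roots of $Q$ only appears with $b=1,2,4$. By homogeneity, this exponent measures the size of the underlying space of matrices, whose dimension is $n+bn(n-1)/2$. One may then ask whether larger spaces with the same multiplicity exist once the algebra structure is dropped. An elementary count bounds the dimension by $n+an(n-1)/2$. This bound is attained for $a=1,2,4$, and also for $a=8$, $n=2$ by octonionic matrices \cite{forrester,li}. For large $a$, it leaves room for spaces about $a/4$ times larger than those of \cite{BZ}.

The difficulty is that multiple eigenvalues do not imply a symmetry. Kippenhahn \cite{kipp} conjectured that a Hermitian pencil whose determinant has a repeated factor is reducible, and counterexamples were given by Laffey \cite{laffey}, Waterhouse \cite{waterhouse} and Lawrence \cite{lawrence}, among others. Positive results are known under stronger hypotheses: Klep and Vol\v{c}i\v{c} \cite{KV} replace the scalar variables by matrices of all sizes, and Stessin \cite{stessin} uses the characteristic polynomials of words in the given matrices (see also \cite{SY}). Extremal problems for linear spaces of matrices under spectral constraints go back to Gerstenhaber \cite{gerst}; see \cite{dsp} for spaces with few eigenvalues, and Friedland and Loewy \cite{FL} for the dimension which forces \emph{some} non-zero matrix of the space to have a multiple extreme eigenvalue. We are not aware of earlier sharp bounds, beyond the elementary one, when \emph{all} the matrices have multiple eigenvalues.

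We show here that, for large matrices, the spaces of \cite{BZ} of quaternionic type cannot be improved. Let $V$ be any linear space of real symmetric matrices of size $N=na$ whose characteristic polynomials are $a$-th powers, and let $\beta=\gcd(a,4)$. If $n\geq 20a$, then
$$\dim V\leq n+\beta\,\frac{n(n-1)}2$$
(Theorem~\ref{thm.max}). If moreover $\dim V$ is within $\beta(n-20a)$ of this value, then in some orthonormal basis $V$ consists of $a/\beta$ identical copies of Hermitian matrices over $\bR$, $\bC$ or $\bH$ (Theorem~\ref{thm.rigid}). For $a=4$ this is a converse of Kramers' theorem. Two further results hold in every size. First, $V$ always has a subspace of codimension at most $4N$ which is congruent to a space of this form (Theorem~\ref{thm.codim}). Second, if one only requires the smallest eigenvalue to have multiplicity at least $a$, we find the maximal dimension up to an error $2N$ (Theorem~\ref{thm.weak}). Examples show that the threshold on $n$ must grow at least like $\log a$ along powers of $2$, that the window $\beta(n-20a)$ is optimal up to $O(a)$ when $8$ divides $a$, and that a codimension of order $N$ is needed when $a\geq 9$. We do not determine the best threshold.

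The method is to remove generic eigenspaces one at a time. At each step, the off-diagonal blocks which are removed form a module over the algebra generated by the matrices which remain. An increasing chain of associative algebras thus appears, although none was assumed, and we follow the ranks of their minimal projections. The module property comes from the constancy of tangent spaces along the fibres of a map of constant rank, an argument familiar from the study of Gauss maps \cite{GH}. The relations obtained are of the kind that describe homogeneous cones in the works of Vinberg \cite{vinberg} and Ishi \cite{ishi}.

Section~\ref{sec.alg} sets the vocabulary and recalls what we need about matrix algebras, and Section~\ref{sec.red} describes the reduction step. Sections~\ref{sec.weak} and~\ref{sec.codim} contain the two results valid in every size. The sharp bound is proved in Section~\ref{sec.max}, and the almost extremal spaces are identified in Section~\ref{sec.rigid}. Section~\ref{sec.ex} gives the examples and comes back to Clifford algebras.

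\section{Degenerate spaces, matrix algebras and conformal spaces\label{sec.alg}}

Throughout, $H$ is a Euclidean space of dimension $N$ and $\Sym(H)$ is the space of its symmetric endomorphisms. Dimensions and ranks are taken over $\bR$ unless otherwise stated, projections are orthogonal, and a matrix is \emph{scalar} if it is a real multiple of the identity. We fix an integer $a\geq 1$, set $\beta=\gcd(a,4)$, and denote by $\bK$ the one of $\bR,\bC,\bH$ which has dimension $\beta$.

\begin{definition}
A linear subspace $V\subset\Sym(H)$ is \emph{$a$-degenerate} if all the eigenvalues of all its elements have multiplicities divisible by $a$. We then write $N=na$. It is \emph{weakly $a$-degenerate} if the smallest eigenvalue of each of its elements has multiplicity at least $a$.
\end{definition}

Both properties pass from $V$ to $V+\bR\,\Id$. The basic example is the space $\Herm_n(\bK)$ of Hermitian matrices, acting diagonally on $a/\beta$ copies of $\bK^n$. Its images under isometries will be called the \emph{classical spaces}. They are $a$-degenerate, of dimension
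$$D(n)=n+\beta\,\frac{n(n-1)}2 .$$
The block diagonal sum of two classical spaces is contained in a classical space.

By an \emph{algebra} on $H$ we mean a subalgebra $\cA\subset\End(H)$ which contains $\Id$ and is stable under transposition. It contains all the functions of its symmetric elements. By the Wedderburn and Frobenius theorems, $\cA$ is a sum of simple components, which we identify with the minimal central projections $z$. Each $z\cA$ is a matrix algebra $M_l(\bF)$, with $\bF=\bR$, $\bC$ or $\bH$, acting on an orthogonal sum of copies of $\bF^l$. The minimal projections $e\leq z$ satisfy $e\cA e\simeq\bF$ and all have the same rank $\delta$, which we call the \emph{degree} of the component. With $f=\dim \bF$, we say that $z$ and these projections have \emph{type} $(f,\delta)$. Then $f$ divides $\gcd(\delta,4)$. If $p,q\leq z$ are projections of $\cA$, their ranks are multiples of $\delta$, and
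\begin{equation}\label{eq.corner}
\dim (q\cA p)=\frac{f}{\delta^2}\,\rk(p)\rk(q).
\end{equation}

\begin{lemma}\label{lem.class}
If $\cA$ is simple and its degree is divisible by $a$, then its symmetric elements lie in a classical space.
\end{lemma}

\begin{proof}
The algebra acts on $\delta/f$ copies of $\bF^l$. If $f\geq\beta$, then $\bF^l$ is a Hermitian space over $\bK$, and $a/\beta$ divides $\delta/f$ (when $f>\beta$, the number $a/\beta$ is odd). If $f<\beta$, then $\beta/f$ copies of $\bF^l$ form $\bK^l$, and $H$ consists of $\delta/\beta$ copies of $\bK^l$. In both cases $H$ is the sum of $a/\beta$ copies of one Hermitian space over $\bK$, on which $\cA$ acts $\bK$-linearly.
\end{proof}

A linear space $U$ of maps between two Euclidean spaces is \emph{conformal} if $B^tB$ is scalar for every $B\in U$. Its non-zero elements are injective. Let $h(a,m)$ be the largest dimension of a conformal subspace of $\Hom(\bR^a,\bR^m)$. Evaluation at one vector gives $h(a,m)\leq m$. The computation of $h$ is Hurwitz's problem on products of sums of squares. The Hurwitz--Radon theorem states that $\rho(a):=h(a,a)$ equals $8s+2^t$ when $a$ is an odd multiple of $2^{4s+t}$ with $0\leq t\leq 3$, see \cite{shapiro}. We use it only in the examples, the following special fact being enough elsewhere.

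\begin{lemma}\label{lem.hurwitz}
Let $\dim E=a$, and let $\bK$ be realized as an algebra on $E$. A conformal subspace of $\End(E)$ which contains $\bK$ is equal to $\bK$.
\end{lemma}

\begin{proof}
Such a space carries the scalar product defined by $B^tC+C^tB=2\langle B,C\rangle\Id$. A unit vector $T$ orthogonal to $\bK$ would be antisymmetric, satisfy $T^2=-\Id$, and anticommute with the imaginary elements of $\bK$. If $\beta=1$, this makes $a$ even. If $\beta=2$, then $i$ and $T$ generate $\bH$, so that $4$ divides $a$. If $\beta=4$, then $T$ anticommutes with $i$ and $j$, and so commutes with $ij$. Each case is a contradiction.
\end{proof}

\section{Reduction along a generic eigenspace\label{sec.red}}

\begin{proposition}\label{prop.red}
Let $V\subset\Sym(H)$ be a linear space with $\Id\in V$ and $V\neq\bR\,\Id$, and let $\cA$ be the algebra it generates. There is a non-negative $M\in V$, with kernel $E\neq 0,H$, such that the following holds. Let $H'=E^\perp$, let $G$ be the inverse of $M$ on $H'$, and let $g=G^{1/2}\oplus\Id_E\in\cA$. The elements of $gVg$ have the form
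\begin{equation}\label{eq.block}
X=\begin{pmatrix}Y&B\\B^t&s\,\Id_E\end{pmatrix},\qquad s\in\bR .
\end{equation}
Denote by $\cR$ the space of the blocks $B$ which occur, and by $V'$ the space of the $Y$ such that $Y\oplus 0\in gVg$. Then
\begin{enumerate}
\item\label{red.dim} $\Id_{H'}\in V'$ and $\dim V=1+\dim\cR+\dim V'$;
\item\label{red.mod} $V'\cR\subset\cR$;
\item\label{red.schur} there is an analytic real function $\lambda$ on a neighbourhood of $\Id_{H'}\oplus 0$ in $gVg$, vanishing on $V'\oplus 0$, such that
\begin{equation}\label{eq.schur}
(s-\lambda(X))\,\Id_E=B^t\big(Y-\lambda(X)G\big)^{-1}B ;
\end{equation}
\item\label{red.conf} $\cR$ is conformal;
\item\label{red.her} if $V$ is $a$-degenerate, or weakly $a$-degenerate, so is $V'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $d<N$ be the least multiplicity of the smallest eigenvalue on $V$, and let $\Omega\subset V$ be the open set where it is attained. On $\Omega$, the smallest eigenvalue $\ell(Z)$ and its eigenprojection $\Pi(Z)$ are analytic. Choose $M\in\Omega$ where the differential $d\Pi$ has maximal rank. Adding a scalar, we may assume $\ell(M)=0$. Set $P=\Pi(M)$ and $E=\ker M$.

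Let $M_1\in V$ be non-negative with kernel $E$. Differentiating the identity $(Z-\ell(Z))\Pi(Z)=0$ at $M_1$ in a direction $Z\in V$ gives
$$PZP=d\ell(Z)\,P,\qquad (\Id-P)\,d\Pi(Z)\,P=-M_1^{-1}(\Id-P)ZP,$$
the inverse being taken on $H'$. The first formula proves \eqref{eq.block}. By the second, if the tangent space to the Grassmannian at $E$ is identified with $\Hom(E,H')$, the image of $d\Pi$ at $M_1$ is $M_1^{-1}\cR_0$, where $\cR_0=(\Id-P)VP$.

Since $gMg=\Id_{H'}\oplus 0$ and $g^2=G\oplus\Id_E$ belong to $gVg$, point~\ref{red.dim} follows by considering the linear map $X\mapsto(s,B)$.

The rank of $d\Pi$ is constant near $M$, so $\Pi$ is a submersion from a neighbourhood of $M$ onto a submanifold of the Grassmannian. For $M_1$ close to $M$, the space $M_1^{-1}\cR_0$ is the tangent space to this submanifold at $E$, and hence equals $G\cR_0$. Taking $M_1=M+tZ$, with $Z\in V$, $ZP=0$ and $t$ small, we get $ZG\cR_0\subset\cR_0$. As $\cR=G^{1/2}\cR_0$ and $V'$ consists of the matrices $G^{1/2}ZG^{1/2}$, this is point~\ref{red.mod}.

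Set $\lambda(X)=\ell(g^{-1}Xg^{-1})$. Near $\Id_{H'}\oplus 0$, the matrix $X-\lambda(X)g^2$ has a kernel of dimension $d$ and an invertible upper left block. Its Schur complement therefore vanishes, which is \eqref{eq.schur}. Given $B\in\cR$, choose $X_B\in gVg$ with off-diagonal block $B$ and with $s=0$. Applying \eqref{eq.schur} to $(\Id_{H'}\oplus0)+\varepsilon X_B$, dividing by $\varepsilon^2$ and letting $\varepsilon\to 0$, we see that $B^tB$ is scalar.

If $V$ is $a$-degenerate, the kernels of the elements of $gVg$ have dimensions divisible by $a$. This applies to $\Id_{H'}\oplus 0$ and to $(Y-t\,\Id)\oplus 0$ for $Y\in V'$, so $V'$ is $a$-degenerate. If $V$ is weakly $a$-degenerate, the singular non-negative elements of $gVg$ have kernels of dimension at least $a$. This applies to $(Y+\varepsilon G-t\,\Id)\oplus\varepsilon\Id_E$, where $\varepsilon>0$ and $t$ is the smallest eigenvalue of $Y+\varepsilon G$. That eigenvalue thus has multiplicity at least $a$, and this persists as $\varepsilon\to0$.
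\end{proof}

We extend all maps by zero. The algebra $\cA'$ generated by $V'$, the projection $P$ onto $E$ and the space $\cR$ are then contained in $\cA$. By point~\ref{red.mod}, $\cR$ is a left $\cA'$-module.

\begin{lemma}\label{lem.two}
\begin{enumerate}
\item\label{two.1} If $e$ is a projection of $\cA'$ and $e\cR\neq0$, then $\rk(e)\geq\dim E$.
\item\label{two.2} Let $p\leq P$ be a minimal projection of $\cA$, in a component $z$ of type $(f,\delta)$. For every projection $q$ of $\cA'$,
$$\dim (q\cR)\leq\frac f\delta\,\rk(qz).$$
\end{enumerate}
\end{lemma}

\begin{proof}
The spaces $e\cR$ and $q\cR$ are contained in $\cR$, so their non-zero elements are injective on $E$. This gives the first point. It also shows that $B\mapsto Bp$ embeds $q\cR$ into $qz\cA p$, and \eqref{eq.corner} gives the second.
\end{proof}

We now iterate Proposition~\ref{prop.red} until only scalars remain, and number the spaces obtained in increasing order of size. This gives an orthogonal decomposition $H=E_1\oplus\cdots\oplus E_r$, with projections $P_k$ of rank $d_k$, and spaces $V_k$ on $H_k=E_1\oplus\cdots\oplus E_k$, with $V_1=\bR\,\Id$ and $V_r=V$. They generate algebras $\cA_1\subset\cdots\subset\cA_r$, and $P_k\in\cA_k$. For $k\geq2$ we have a conformal $\cA_{k-1}$-module $\cR_k\subset\Hom(E_k,H_{k-1})\cap\cA_k$, and
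\begin{equation}\label{eq.sum}
\dim V=r+\sum_{k=2}^r\dim\cR_k .
\end{equation}
All the $d_k$ are at least $a$ if $V$ is weakly $a$-degenerate, and they are multiples of $a$ if $V$ is $a$-degenerate.

\begin{remark}
The estimate $\dim\cR_k\leq\dim H_{k-1}$, which does not use the module structure, gives the elementary bound $\dim V\leq n+an(n-1)/2$ for $a$-degenerate spaces. It coincides with $D(n)$ when $a=1,2,4$.
\end{remark}

Call a component \emph{deficient} if its degree is less than $a$, and let $u_k$ be the sum of the deficient components of $\cA_k$. A minimal projection of $\cA_{k-1}$ is a sum of minimal projections of $\cA_k$. Together with the first point of Lemma~\ref{lem.two}, this shows that for weakly $a$-degenerate $V$
\begin{equation}\label{eq.def}
u_{k-1}\leq u_k,\qquad u_{k-1}\cR_k=0 .
\end{equation}

\section{Spaces with a multiple smallest eigenvalue\label{sec.weak}}

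Set $\gamma_a=\max_{\delta\geq a}\gcd(\delta,4)/\delta^2$, the maximum being over integers. One has $\gamma_1=1$, $\gamma_2=1/2$, and $\gamma_a=1/(4\lceil a/4\rceil^2)$ for $a\geq3$.

\begin{theorem}\label{thm.weak}
Let $N\geq a$. Every weakly $a$-degenerate space $V\subset\Sym(H)$ satisfies
$$\dim V\leq\frac Na+\gamma_a\frac{N(N-a)}2+h(a,N-a).$$
The largest dimension of such a space differs from $\gamma_aN^2/2$ by at most $2N$.
\end{theorem}

\begin{proof}
We may assume $\Id\in V$ and use \eqref{eq.sum}, where $r\leq N/a$. If $P_k\not\leq u_k$, there is a minimal projection $p\leq P_k$ of $\cA_k$ of type $(f,\delta)$ with $a\leq\delta\leq d_k$. Lemma~\ref{lem.two} then gives $\dim\cR_k\leq\gamma_ad_k\dim H_{k-1}$. These indices contribute at most
$$\gamma_a\sum_{i<k}d_id_k=\frac{\gamma_a}2\Big(N^2-\sum_kd_k^2\Big)\leq\gamma_a\frac{N(N-a)}2 .$$
If $P_k\leq u_k$, then $\cR_k=u_k\cR_k$ since $u_k$ is central. By \eqref{eq.def}, the elements of $\cR_k$ take their values in $(u_k-u_{k-1})H\cap H_{r-1}$, and these subspaces are mutually orthogonal. Restrict each such $\cR_k$ to an $a$-dimensional subspace of $E_k$, identified with $\bR^a$. The restrictions are injective, and their sum is direct and is a conformal subspace of $\Hom(\bR^a,H_{r-1})$. These indices therefore contribute at most $h(a,N-a)$ altogether. This proves the inequality, whose right-hand side is at most $\gamma_aN^2/2+2N$.

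Conversely, let $\delta$ realize $\gamma_a$, and set $f=\gcd(\delta,4)$ and $l=\lfloor N/\delta\rfloor$. Take a classical space for the multiplicity $\delta$ on $\bR^{l\delta}$, and let each of its elements act on the remaining $N-l\delta$ dimensions by the mean of its eigenvalues (take the zero space if $l=0$). The result is weakly $a$-degenerate, of dimension $l+fl(l-1)/2\geq\gamma_aN^2/2-2N$.
\end{proof}

\section{Classical structure on a subspace of linear codimension\label{sec.codim}}

\begin{theorem}\label{thm.codim}
Let $V\subset\Sym(H)$ be $a$-degenerate. There exist a subspace $V_0\subset V$ of codimension at most $4N$ and an invertible $T\in\End(H)$ such that $T^tV_0T$ is contained in a classical space.
\end{theorem}

\begin{proof}
We may assume $\Id\in V$. Let
$$w(\delta)=\sum_{j\geq0}\min\Big(1,\frac4{2^j\delta}\Big).$$
This function is non-increasing, $w(1)=4$, and $w(\delta)-w(2\delta)=\min(1,4/\delta)$. For an algebra $\cA$ with components $z$ of degrees $\delta_z$, set $\Phi(\cA)=\sum_zw(\delta_z)\rk(z)\leq 4N$. We prove by induction on $N$ that the codimension can be taken at most $\Phi(\cA)$, where $\cA$ is generated by $V$.

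Suppose first that $a$ divides $\delta_z$ for some $z$. On $zH$, the space $V$ lies in a classical space by Lemma~\ref{lem.class}. If $z\neq\Id$, its restriction to $(\Id-z)H$ is $a$-degenerate and generates $(\Id-z)\cA$. We apply the induction hypothesis to this restriction and take the preimage in $V$ of the subspace obtained.

Suppose now that $a$ divides no $\delta_z$. Then $V\neq\bR\,\Id$ and Proposition~\ref{prop.red} applies. The elements of $V$ which vanish on $E$ form a subspace of codimension $1+\dim\cR$, congruent to $V'\oplus0$. By induction, it is enough to show that
\begin{equation}\label{eq.pot}
\Phi(\cA)-\Phi(\cA')\geq 1+\dim\cR .
\end{equation}
With $z$ and $z'$ running over the components of $\cA$ and $\cA'$, the left-hand side is
$$\sum_zw(\delta_z)\rk(zP)+\sum_{z,z'}\big(w(\delta_z)-w(\delta_{z'})\big)\rk(zz').$$
All the terms are non-negative. Indeed, if $zz'\neq0$, some minimal projection $e\leq z'$ of $\cA'$ has $ze\neq0$, and then $\delta_{z'}\geq\rk(ze)\geq\delta_z$.

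The rank $d$ of $P$ is a multiple of $a$, so $P$ is not minimal in $\cA$. Hence there is a minimal $p\leq P$, in a component $z_0$ of type $(f,\delta)$, with $2\delta\leq d$. The first sum is at least $\delta w(\delta)\geq1$. Let $q$ be the sum of the components of $\cA'$ of degree at least $d$. By Lemma~\ref{lem.two}, $\cR=q\cR$ and
$$\dim\cR\leq\frac f\delta\rk(qz_0)\leq\big(w(\delta)-w(2\delta)\big)\rk(qz_0),$$
which is at most the second sum. This proves \eqref{eq.pot}.
\end{proof}

\begin{remark}
The theorem does not assert that $T$ is orthogonal, nor that $V_0$ contains the identity.
\end{remark}

\section{The maximal dimension of a degenerate space\label{sec.max}}

In this section $V$ is $a$-degenerate and contains $\Id$. We write $d_k=at_k$ and $m_{ik}=\dim (P_i\cR_k)$ for $i<k$, so that
$$\sum_kt_k=n,\qquad\dim V=r+\sum_{i<k}m_{ik}.$$
A step at which deficient components appear may contribute much more than a step in a classical space. We shall see that such a gain is always paid for at the other steps.

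Call a component \emph{standard} if it has type $(\beta,a)$, and \emph{intermediate} if it is neither standard nor deficient. Let $c_k$ and $b_k$ be the sums of the standard and of the intermediate components of $\cA_k$, so that $b_k+c_k+u_k=\Id_{H_k}$. All the projections $P_i,b_k,c_k,u_k$ commute.

A standard minimal projection of $\cA_{k-1}$ either splits in $\cA_k$, and then all its pieces are deficient, or remains minimal. In the latter case it remains standard, since its field can only grow and has dimension dividing $\gcd(a,4)$. With \eqref{eq.def}, we obtain
\begin{equation}\label{eq.mono}
c_{k-1}\leq c_k+u_k,\qquad b_kP_i\leq b_{k-1}P_i\quad(i<k).
\end{equation}

An index $k$ is \emph{regular} if $t_k=1$ and $b_kP_k=0$, and \emph{singular} otherwise. Let $m$ be the number of regular indices, and let $y=n-m$ be the sum of the $t_k$ over the singular ones.

\begin{lemma}\label{lem.std}
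Let $e$ be a standard minimal projection of $\cA_{k-1}$ with $e\cR_k\neq0$. Then $k$ is regular and $e\cR_k=(e\cA_{k-1}e)\,\omega$ for an isometry $\omega$ from $E_k$ onto $eH$. In particular $\dim (e\cR_k)=\beta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.two}, $d_k=a$. Thus $e\cR_k$ contains an element $\omega$ with $\omega^t\omega=P_k$ and $\omega\omega^t=e$. The conformal space $e\cR_k\omega^t$ contains $e\cA_{k-1}e\simeq\bK$, and is equal to it by Lemma~\ref{lem.hurwitz}. Finally $b_kP_k=\omega^tb_ke\,\omega=0$ by \eqref{eq.mono}.
\end{proof}

\begin{lemma}\label{lem.sing}
If $k$ is singular and $u_kP_k=0$, some minimal projection $p\leq P_k$ of $\cA_k$ has a type $(f,\delta)$ with $f/\delta\leq 3\beta t_k/(4a)$.
\end{lemma}

\begin{proof}
Write $t=t_k$ and decompose $P_k$ into minimal projections, all of rank at least $a$. If $t=1$, then $P_k$ is minimal and not standard, so $f\leq\beta/2$. If $t\geq2$ and one of the pieces has rank $a$, it has $f/\delta\leq\beta/a$, which is enough. Otherwise there are at most $t-1$ pieces.

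For $t=2$, the single piece has $\delta=2a$ and $f\leq2\beta$. For $t=3$, some piece has $f\leq\beta$, since otherwise $2\beta$ would divide $\gcd(3a,4)=\beta$. In both cases $f/\delta\leq\beta/a$ again. For $t\geq4$, the largest piece has $\delta\geq ta/(t-1)$, whence $f/\delta\leq4(t-1)/(ta)\leq3t/(4a)$.
\end{proof}

For singular $i$, we measure the part of $E_i$ which is never standard by
$$x_i=\frac1a\rk\Big(P_i\prod_{k\geq i}(\Id-c_k)\Big).$$
This is an integer. Indeed, the complementary projection in $P_i$ is the sum over $k\geq i$ of the projections $c_kP_i\prod_{i\leq l<k}(\Id-c_l)\in c_k\cA_k$, whose ranks are multiples of $a$. We set $x_i=0$ for regular $i$, and $x=\sum_ix_i\leq y$. For all $k\geq i$,
\begin{equation}\label{eq.ck}
\rk(c_kP_i)\leq a(t_i-x_i).
\end{equation}

For $i<k$, let $\kappa_{ik}$ be the rank of $P_ib_{k-1}u_k$, the part of $E_i$ which passes from intermediate to deficient at step $k$. By \eqref{eq.def} and \eqref{eq.mono}, these projections are mutually orthogonal, vanish for regular $i$, and are orthogonal to every $c_l$ with $l\geq i$. Therefore
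\begin{equation}\label{eq.kappa}
\sum_{i<k}\kappa_{ik}\leq ax .
\end{equation}

\begin{proposition}\label{prop.pairs}
For $i<k$,
$$m_{ik}\leq\begin{cases}
\beta(t_i-x_i)+\kappa_{ik}&\text{if $k$ is regular},\\
0&\text{if $k$ is singular and $i$ is regular},\\
\frac34\beta t_it_k+\kappa_{ik}&\text{if both are singular}.
\end{cases}$$
\end{proposition}

\begin{proof}
By \eqref{eq.def}, $m_{ik}=\dim(c_{k-1}P_i\cR_k)+\dim(b_{k-1}P_i\cR_k)$. By Lemma~\ref{lem.std} and \eqref{eq.ck}, the first term is at most $\beta(t_i-x_i)$, and it vanishes when $k$ is singular. The second term vanishes when $i$ is regular, by \eqref{eq.mono}. This settles the second case.

If $u_kP_k\neq0$, we apply Lemma~\ref{lem.two} with a deficient $p\leq P_k$ and $q=b_{k-1}P_i$. Since $f\leq\delta$, the second term is at most $\kappa_{ik}$, and the other two cases follow.

Assume $u_kP_k=0$. If $k$ is regular, $P_k$ is a standard minimal projection of $\cA_k$, and Lemma~\ref{lem.two} with $q=P_i$ gives $m_{ik}\leq(\beta/a)\rk(c_kP_i)\leq\beta(t_i-x_i)$. If $k$ is singular, we use instead the projection given by Lemma~\ref{lem.sing}.
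\end{proof}

\begin{proposition}\label{prop.x}
Let $\eta=D(n)-\dim V$. If $n\geq20a$ and $\eta\leq\beta(n-20a)$, then $x=0$ and $\eta\geq0$.
\end{proposition}

\begin{proof}
The sum of the products $t_it_k$ over singular pairs is at most $y(y-1)/2$. Summing the bounds of Proposition~\ref{prop.pairs}, and using \eqref{eq.kappa} and $r\leq n$, we get
$$\dim V\leq n+\beta\frac{m(m-1)}2+\beta m(y-x)+\frac38\beta y(y-1)+ax .$$
Since $D(n)=n+\beta m(m-1)/2+\beta my+\beta y(y-1)/2$, it follows that
\begin{equation}\label{eq.eta}
\frac\eta\beta\geq(m-a)x+\frac{y(y-1)}8 .
\end{equation}
For every integer $y$ one has $(y-4)(y-5)\geq0$, that is
\begin{equation}\label{eq.y}
\frac{y(y-1)}8\geq y-\frac52 .
\end{equation}
Suppose $x\geq1$. If $m\geq a$, then \eqref{eq.eta} and \eqref{eq.y} give $\eta/\beta\geq n-a-5/2$. If $m<a$, then $y>19a$, and $x\leq y$ gives $\eta/\beta\geq y\big((y-1)/8-a\big)\geq y>n-a$. Both contradict the hypothesis. Hence $x=0$, and \eqref{eq.eta} shows that $\eta\geq0$.
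\end{proof}

When $n\geq 20a$, a negative $\eta$ would satisfy the hypothesis of Proposition~\ref{prop.x} and contradict its conclusion. As the classical spaces have $\eta=0$, we have proved the following.

\begin{theorem}\label{thm.max}
For $n\geq20a$, the largest dimension of an $a$-degenerate space of real symmetric matrices of size $na$ is
$$n+\gcd(a,4)\,\frac{n(n-1)}2 .$$
\end{theorem}

\section{Degenerate spaces of almost maximal dimension\label{sec.rigid}}

\begin{theorem}\label{thm.rigid}
Let $n\geq20a$, and let $V$ be an $a$-degenerate space of matrices of size $na$ with $\dim V\geq D(n)-\beta(n-20a)$. Then $V$ and $\Id$ generate an algebra $M_n(\bK)$ of degree $a$. In particular, $V$ is contained in a classical space.
\end{theorem}

The proof occupies this section. We may assume $\Id\in V$, and we keep the notation of Section~\ref{sec.max}, so that $x=0$ and all the $\kappa_{ik}$ vanish. We first identify the last but one algebra of the chain.

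\begin{lemma}\label{lem.simple}
The algebra $\cA_{r-1}$ is simple and standard, $t_r=1$ and $\cR_r\neq0$.
\end{lemma}

\begin{proof}
Let $L$ be the sum of the numbers $t_it_k-m_{ik}/\beta$ over the pairs $i<k$ which contain a regular index. Its terms are non-negative by Proposition~\ref{prop.pairs}. The summation leading to \eqref{eq.eta} gives $\eta/\beta\geq L+y(y-1)/8$, and so, by \eqref{eq.y},
\begin{equation}\label{eq.L}
0\leq L\leq m-17 .
\end{equation}

Some regular $i<r$ has $m_{ir}\neq0$, since otherwise $L\geq m-1$. Hence $\cR_r\neq0$, and $r$ is regular by Proposition~\ref{prop.pairs}. By \eqref{eq.def}, $P_iz\neq0$ for some non-deficient component $z$ of $\cA_{r-1}$. As $\rk(P_i)=a$, we have $P_i\leq z$, and $z$ has type $(f,a)$ with $f$ dividing $\beta$. For the same reason, each regular $k<r$ satisfies $P_k\leq z$ or $P_kz=0$. Since $z$ is central in $\cA_{r-1}$, a pair $j<k$ made of one index of each kind has $m_{jk}=0$. If both kinds occurred we would get $L\geq m-2$. So $P_k\leq z$ for all regular $k<r$.

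For such a $k$ and any $j<k$, formula \eqref{eq.corner} gives $m_{jk}\leq(f/a)\rk(P_jz)$. If $f<\beta$, the regular pairs alone give $L\geq(m-1)(m-2)/4$, contradicting \eqref{eq.L}. Hence $z$ is standard.

Finally let $\bar z=\Id_{H_{r-1}}-z$. Its rank is a multiple of $a$, and it lies under the sum of the singular $P_j$. A pair made of a regular $k<r$ and a singular $j$, in either order, contributes at least $\rk(P_j\bar z)/a$ to $L$. Thus $L\geq(m-1)\rk(\bar z)/a$, and $\bar z=0$.
\end{proof}

We return to the notation $V'$, $\cA'$, $\cR$, $G$, $g$ of Proposition~\ref{prop.red} for the step from $V_r$ to $V_{r-1}$. Using matrix units of $\cA'$ and the isometry of Lemma~\ref{lem.std}, we identify $H'$ with $E^{n-1}$ and $\bK$ with an algebra on $E$, in such a way that
$$\cA'=M_{n-1}(\bK),\qquad\cR=\bK^{n-1}.$$
Then $V'$ has codimension $\eta$ in $\Herm_{n-1}(\bK)$. Choose a linear map $\psi:\cR\to\Sym(H')$ such that
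$$X_B=\begin{pmatrix}\psi(B)&B\\B^t&0\end{pmatrix}\in gVg .$$
The space $gVg$ is spanned by $V'\oplus0$, by $g^2=G\oplus\Id_E$ and by the $X_B$. It remains to see that $\psi(B)$ and $G$ have their entries in $\bK$. For this we need two facts about large spaces of Hermitian matrices.

\begin{lemma}\label{lem.large}
Let $U\subset\Herm_k(\bK)$ be a real subspace of codimension less than $\beta(k-3)$.
\begin{enumerate}
\item There is $v_0\in\bK^k$ such that $Uv_0+v_0\bK=\bK^k$.
\item The squares of the elements of $U$ span $\Herm_k(\bK)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\neq0$ one has $\Herm_k(\bK)v+v\bK=\bK^k$. If $Uv\neq\Herm_k(\bK)v$, some non-zero matrix $C=uv^*+vu^*$ is orthogonal to $U$. It has rank at most $2$ over $\bK$, and its range contains $v$. The vectors lying in the range of an element of $U^\perp$ of rank at most $2$ form a semialgebraic set of dimension at most $\dim U^\perp+2\beta<\beta k$. This proves the first point.

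Suppose that $C\neq0$ is orthogonal to all the squares. We may take $C$ diagonal, with entries $\sigma_i$. The quadratic form
$$\sum_i\sigma_iZ_{ii}^2+\sum_{i<j}(\sigma_i+\sigma_j)|Z_{ij}|^2$$
then vanishes on $U$. Let $\sigma=\max|\sigma_i|$. Changing the sign of $C$ if needed, the value $\sigma$ occurs $l\geq1$ times and $-\sigma$ at most $l$ times. At least $l(l-1)/2+k-2l\geq k-3$ pairs have $\sigma_i+\sigma_j>0$. The form is thus positive definite on a subspace of dimension $\beta(k-3)$, which meets $U$ non-trivially, a contradiction.
\end{proof}

Since $\eta<\beta(n-5)$, the lemma applies to subspaces of codimension at most $\eta$ for $k=n-1$ and for $k=n-2$. We write $S\equiv S'$ when two endomorphisms of $E$ differ by a scalar.

\begin{lemma}\label{lem.entries}
Let $\Psi\in\Sym(H')$ satisfy $u^t\Psi u\equiv0$ for all $u\in\cR$. Let $Y\in V'$ be positive definite and $v\in\cR\setminus\{0\}$. Assume that
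$$(\Psi v)^tY_1^{-1}(\Psi v)\equiv(\Psi v)^tY^{-1}(\Psi v)$$
for all $Y_1\in V'$ close to $Y$ such that $Y_1v=Yv$. Then $\Psi v\in\cR$.
\end{lemma}

\begin{proof}
The matrices $Y^{\pm1/2}\in\cA'$ preserve $\cR$. Set $\tilde v=Y^{1/2}v$ and $\xi=Y^{-1/2}\Psi v$. The space $U$ of the $Z\in Y^{-1/2}V'Y^{-1/2}$ with $Z\tilde v=0$ has codimension at most $\eta$ in the copy of $\Herm_{n-2}(\bK)$ made of the matrices which vanish on $\tilde v$. For $Z\in U$, take $Y_1=Y^{1/2}(\Id+tZ)Y^{1/2}$. The coefficient of $t^2$ in the hypothesis gives $\xi^tZ^2\xi\equiv0$. By Lemma~\ref{lem.large}, $\xi^tuu^t\xi\equiv0$ for every $u\in\cR$ with $u^t\tilde v=0$.

For such a $u$, the matrix $T=u^t\xi$ thus satisfies $T^tT\equiv0$. For $q\in\bK$, the symmetric part of $q^tT=(Y^{-1/2}uq)^t\Psi v$ is scalar, by polarization of the assumption on $\Psi$. Hence $\bK+\bR T$ is conformal, and $T\in\bK$ by Lemma~\ref{lem.hurwitz}. Moreover $\tilde v^t\xi=v^t\Psi v$ is scalar. If $(u_j)$ is an orthonormal $\bK$-basis of $\cR$ with $u_1$ proportional to $\tilde v$, we conclude that $\xi=\sum_ju_j(u_j^t\xi)\in\cR$.
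\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.rigid}]
Let $Y\in V'$ be close to the identity, let $v\in\cR\setminus\{0\}$ and set $B=Yv$. Applied to $(Y\oplus0)+\varepsilon X_B$, equation \eqref{eq.schur} reads
\begin{equation}\label{eq.mu}
\mu\,\Id_E=\varepsilon^2B^t\big(Y+\varepsilon\psi(B)+\mu G\big)^{-1}B,
\end{equation}
where $\mu=-\lambda$ is analytic in $\varepsilon$ and vanishes at $0$. So $\mu=\tau\varepsilon^2+O(\varepsilon^3)$, where $\tau\,\Id_E=v^tB$ and $\tau>0$. The coefficients of $\varepsilon^3$ and $\varepsilon^4$ in \eqref{eq.mu} give
\begin{equation}\label{eq.34}
v^t\psi(B)v\equiv0,\qquad(\psi(B)v)^tY^{-1}(\psi(B)v)\equiv\tau\,v^tGv .
\end{equation}

With $v_0$ given by Lemma~\ref{lem.large} for $V'$, the map $(Y,v,q)\mapsto(vq,Yv)$ from $V'\times\cR\times\bK$ to $\cR\times\cR$ is a submersion at $(\Id,v_0,1)$. Hence a polynomial condition on $(v,B)$, which is stable under $v\mapsto vq$ and holds whenever $B=Yv$ with $Y\in V'$ close to $\Id$, holds for all pairs $(v,B)$. This applies to the first relation in \eqref{eq.34}.

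The right-hand side of the second relation depends only on $v$ and $B$. Lemma~\ref{lem.entries}, with $\Psi=\psi(B)$, therefore gives $\psi(B)v\in\cR$ when $B=Yv$, and then for all pairs $(v,B)$. So $\psi(B)$ preserves $\cR=\bK^{n-1}$, which means that $\psi(B)\in\cA'$.

The left-hand side of the second relation is now a symmetric element of $\bK$, so $v^tGv\equiv0$ for all $v\in\cR$. Set $Y_\varepsilon=Y+\varepsilon\psi(B)\in\cA'$ and $v_\varepsilon=Y_\varepsilon^{-1}B\in\cR$. For small $\varepsilon\neq0$, \eqref{eq.mu} shows that
$$v_\varepsilon^tY_\varepsilon v_\varepsilon-\mu\,v_\varepsilon^tGv_\varepsilon+\mu^2(Gv_\varepsilon)^tY_\varepsilon^{-1}(Gv_\varepsilon)+O(\mu^3)$$
is scalar, and so are its first two terms. Dividing the rest by $\mu^2$ and letting $\varepsilon\to0$, we find $(Gv)^tY^{-1}(Gv)\equiv0$ for all $v\in\cR$ and all $Y\in V'$ close to $\Id$. Lemma~\ref{lem.entries} with $\Psi=G$ gives $G\in\cA'$.

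Thus $gVg\subset M_n(\bK)$, and $g=G^{1/2}\oplus\Id_E$ is an invertible element of $M_n(\bK)$. Hence $V\subset M_n(\bK)$. Conversely, the algebra generated by $V$ contains $\cA'$, $\cR$ and $\cR^t$, which generate $M_n(\bK)$.
\end{proof}

The case $a=4$ is a converse of Kramers' theorem.

\begin{corollary}
Let $n\geq80$, and let $V$ be a real linear space of complex Hermitian matrices of size $2n$, all of whose eigenvalues have even multiplicities. If $\dim V\geq2n^2-5n+320$, there is an antiunitary operator $\Theta$ with $\Theta^2=-\Id$ which commutes with every element of $V$.
\end{corollary}

\begin{proof}
Seen on $\bR^{4n}$, the space $V$ is $4$-degenerate. By Theorem~\ref{thm.rigid}, its commutant is isomorphic to $\bH$. It contains the multiplication by $i$, and we take for $\Theta$ a unit imaginary quaternion which anticommutes with it.
\end{proof}

\section{Examples and the case of Clifford algebras\label{sec.ex}}

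All our examples are built from conformal spaces. For $n\geq2$ and a conformal space $U\subset\Hom(\bR^a,\bR^{N-a})$, let $V_U$ be the space of the matrices
$$\begin{pmatrix}t\,\Id_{N-a}&B\\B^t&s\,\Id_a\end{pmatrix},\qquad s,t\in\bR,\ B\in U .$$
Such a matrix is orthogonally conjugate to the sum of $a$ copies of a $2\times2$ matrix and of $t\,\Id_{N-2a}$. So $V_U$ is $a$-degenerate, of dimension $2+\dim U$.

\begin{proposition}\label{prop.star}
Let $D^*(n,a)$ be the largest dimension of an $a$-degenerate space in size $N=na$, where $n\geq2$.
\begin{enumerate}
\item If $4$ divides $a$, then
$$\max\big(D(n),\,2+h(a,N-a)\big)\leq D^*(n,a)\leq D(n)+h(a,N-a).$$
In particular $D^*(n,a)>D(n)$ when $2n+1\leq\rho(a)$.
\item If $2^a$ divides $N-a$, there is an $a$-degenerate space in which every subspace $V_0$ congruent to a subspace of a classical space has codimension at least $N-a-8n$.
\end{enumerate}
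\end{proposition}

\begin{proof}
The lower bounds in the first point come from the classical spaces and from the $V_U$, and the upper bound is Theorem~\ref{thm.weak}. Moreover $h(a,N-a)\geq(n-1)\rho(a)$, while $D(n)=(n-1)(2n+1)+1$.

For the second point, $\rho(N-a)\geq a$, so there are square matrices $J_1,\dots,J_a$ of size $N-a$ with $J_i^tJ_j+J_j^tJ_i=2\delta_{ij}\Id$. The matrices with columns $J_1\xi,\dots,J_a\xi$, for $\xi\in\bR^{N-a}$, form a conformal space $U$ of dimension $N-a$. Let $V_0\subset V_U$ be as in the statement. Its elements with $s=t=0$ give a subspace of $\Herm_n(\bK)$ whose non-zero elements have rank $2$ over $\bK$. If $X$ and $Z$ are two of them, the compression of $Z$ to $\ker X$ vanishes, since otherwise $X+\varepsilon Z$ would have larger rank for small $\varepsilon\neq 0$. Hence $\dim V_0\leq2+D(n)-D(n-2)\leq8n$.
\end{proof}

Since $\rho(2^p)\geq2p$, the threshold in Theorem~\ref{thm.max} must grow at least like $\log a$ along powers of $2$. When $4$ divides $a$, the computation of $D^*(n,a)$ for all $n$ reduces, within a factor $2$, to Hurwitz's problem. The second point shows that, for $a\geq9$, the order $N$ in Theorem~\ref{thm.codim} is the right one, and that its constant $4$ cannot be replaced by an absolute constant smaller than $1$.

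We turn to the window in Theorem~\ref{thm.rigid}.

\begin{proposition}
Let $n\geq4$.
\begin{enumerate}
\item If $8$ divides $a$, there is an $a$-degenerate space of dimension $D(n)-4(n-3)$ which lies in no classical space.
\item If $a\geq3$, there is an $a$-degenerate space of dimension $D(n)-3\beta(n-2)+1$ which generates the algebra of all real matrices of size $na$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $E=\bR^a$, and let $U\subset\Hom(E,\bR^{ja})$ be conformal. On $E^{n-j}\oplus\bR^{ja}$, consider the matrices whose diagonal blocks are an element of $\Herm_{n-j}(\bK)$ and a scalar, and in which the first copy of $E$ is coupled to $\bR^{ja}$ by some $B\in U$. An orthogonal transformation of $\bR^{ja}$, depending on $B$, brings such a matrix into the classical space. We obtain an $a$-degenerate space of dimension $D(n-j)+1+\dim U$.

For the first point, take $j=1$ and $\dim U=8$. The space contains two orthogonal projections of rank $a$, and the blocks between them fill a space of dimension $8$. In a classical space this dimension is $4$.

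For the second point, take $j=3$. With $e_{il}$ the matrix units of $\End(E)$, the antisymmetric matrices $J=e_{12}-e_{21}$ and $J'=\sum_{i<a}(e_{i,i+1}-e_{i+1,i})$ generate $\End(E)$. Indeed, $(\Id+J^2)J'J^2=e_{32}$, and the other matrix units follow by transposition and multiplication by $J'$. For small $\varepsilon\neq0$, let $B_1,B_2,B_3$ be the block columns of the positive square root of
$$\begin{pmatrix}\Id&\varepsilon J&\varepsilon J'\\-\varepsilon J&\Id&0\\-\varepsilon J'&0&\Id\end{pmatrix}.$$
They span a conformal space $U$ of dimension $3$. The algebra generated by our space contains the $B_i$, hence $B_1^tB_2=\varepsilon J$ and $B_1^tB_3=\varepsilon J'$, and so all the endomorphisms of the first copy of $E$. It also contains the identity maps between the copies of $E$. As the ranges of the $B_i$ span $\bR^{3a}$, it is the full matrix algebra.
\end{proof}

We come back to the setting of \cite{BZ}. When $p\not\equiv3\pmod4$, the standard Clifford algebra $\Cl(p)$ is a matrix algebra $M_k(\bF)$. The symmetric matrices of size $l$ on $\Cl(p)$ then form the space $\Herm_n(\bF)$, with $n=kl$, acting with multiplicity $a=k\dim\bF$. The exponent in the law of the spectrum is $b=\dim\bF$. The following table compares it with the value $\beta$ allowed by Theorem~\ref{thm.max}.
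$$\begin{array}{|c|c|c|c|c|c|}\hline
p&\Cl(p)&a&b&\beta&\text{maximal for $n\geq 20a$}\\\hline\hline
1&\bC&2&2&2&\text{yes}\\\hline
2&\bH&4&4&4&\text{yes}\\\hline
4&M_2(\bH)&8&4&4&\text{yes}\\\hline
5&M_4(\bC)&8&2&4&\text{no}\\\hline
6&M_8(\bR)&8&1&4&\text{no}\\\hline
8&M_{16}(\bR)&16&1&4&\text{no}\\\hline
\end{array}$$
By Bott periodicity, for all $p\equiv2,4\pmod8$ and $n\geq20a$, the symmetric matrices on $\Cl(p)$ form the largest linear space with their size and their multiplicity, and the only one of that dimension up to orthogonal conjugation.

\begin{thebibliography}{99}

\bibitem{BZ} D.~Bakry and M.~Zani. Random symmetric matrices on Clifford algebras. arXiv:1312.6291. See also: Dyson processes associated with associative algebras: the Clifford case. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, pages 1--37. Springer, 2014.

\bibitem{dyson} F.~J. Dyson. The threefold way. Algebraic structure of symmetry groups and ensembles in quantum mechanics. \emph{J. Math. Phys.}, 3:1199--1215, 1962.

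\bibitem{forrester} P.~J. Forrester. Octonions in random matrix theory. arXiv:1610.08081.

\bibitem{FL} S.~Friedland and R.~Loewy. Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. \emph{Pacific J. Math.}, 62:389--399, 1976.

\bibitem{gerst} M.~Gerstenhaber. On nilalgebras and linear varieties of nilpotent matrices, I. \emph{Amer. J. Math.}, 80:614--622, 1958.

\bibitem{GH} P.~Griffiths and J.~Harris. Algebraic geometry and local differential geometry. \emph{Ann. Sci. \'Ecole Norm. Sup. (4)}, 12:355--452, 1979.

\bibitem{ishi} H.~Ishi. On symplectic representations of normal $j$-algebras and their application to Xu's realizations of Siegel domains. \emph{Differential Geom. Appl.}, 24:588--612, 2006.

\bibitem{kipp} R.~Kippenhahn. \"Uber den Wertevorrat einer Matrix. \emph{Math. Nachr.}, 6:193--228, 1951.

\bibitem{KV} I.~Klep and J.~Vol\v{c}i\v{c}. Free loci of matrix pencils and domains of noncommutative rational functions. \emph{Comment. Math. Helv.}, 92:105--130, 2017.

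\bibitem{laffey} T.~J. Laffey. A counterexample to Kippenhahn's conjecture on Hermitian pencils. \emph{Linear Algebra Appl.}, 51:179--182, 1983.

\bibitem{lawrence} B.~Lawrence. Burnside graphs, algebras generated by sets of matrices, and the Kippenhahn conjecture. arXiv:1707.06748.

\bibitem{li} S.~Li. Dyson processes on the octonion algebra. arXiv:1504.00403.

\bibitem{dsp} C.~de Seguins Pazzis. Spaces of matrices with few eigenvalues. arXiv:1302.0301.

\bibitem{shapiro} D.~B. Shapiro. \emph{Compositions of Quadratic Forms}. De Gruyter, Berlin, 2000.

\bibitem{stessin} M.~Stessin. Kippenhahn's conjecture revisited. arXiv:2603.09915.

\bibitem{SY} M.~Stessin and R.~Yang. Reducibility of linear representations, free ideals, and Kippenhahn's conjecture. arXiv:2608.14194.

\bibitem{vinberg} E.~B. Vinberg. The theory of convex homogeneous cones. \emph{Trans. Moscow Math. Soc.}, 12:340--403, 1963.

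\bibitem{waterhouse} W.~C. Waterhouse. A conjectured property of Hermitian pencils. \emph{Linear Algebra Appl.}, 51:173--177, 1983.

\end{thebibliography}

\end{document}
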